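\documentclass[twocolumn,aps,prl]{revtex4-1}
\usepackage{amssymb,amsfonts,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{{\rm Var}}

\begin{document}

\title{Ergodic single-time fits of diffusion constants from ratios of random times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A diffusion constant can be estimated from one Brownian trajectory by
averaging the square displacement with a weight $(t_0+t)^{-\mu}$. Boyer,
Dean, Mej\'{\i}a-Monasterio and Oshanin found the limiting distribution of
this estimate and showed that it is ergodic only for $\mu=2$. We give an
elementary proof. The weight is read as the law of a random time, and the
distribution of the estimate is expressed through ratios of independent
copies of that time. The limit laws for all $\mu$ then follow without the
Feynman-Kac formula, an eigenvalue problem or asymptotics of Bessel
functions.
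\end{abstract}

\maketitle

A single particle tracking experiment often delivers just one record
${\bf B}_t$ of the position of a particle. A diffusion constant fitted to
such a record is a random quantity, and its scatter can be large
\cite{saxton}. Even for free Brownian motion, a longer record does not
reduce the scatter unless the fit is suitably chosen.

Which fits to the square displacement become exact for long records? Boyer,
Dean, Mej\'{\i}a-Monasterio and Oshanin answered this question for power-law
weights \cite{letter}, and gave the details in Ref.~\cite{long}. They write
a Feynman-Kac equation, reduce it to a Riccati equation, linearize it, solve
the result in modified Bessel functions, and take the limit of a combination
of products of these functions. This approach descends from Cameron and
Martin \cite{cm}. For pure power weights one can instead diagonalize the
covariance, again with Bessel functions \cite{dm}. The variance alone can be
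found from a Gaussian double integral \cite{fbm}, but that calculation does
not give the distribution.

In this paper we obtain both the variance and the distribution from a finite
determinant and elementary averages. Let ${\bf B}_t$ be a $d$-dimensional
Brownian motion with ${\bf B}_0={\bf 0}$ and $\E\{{\bf B}_t^2\}=2dDt$. For a
weight $\omega\geq0$, the ratio of the fitted constant to the true one is
\begin{equation}
\label{u}
u=\frac{1}{2dDZ}\int_0^T\!\omega(t)\,{\bf B}_t^2\,dt\,,\quad
Z=\int_0^T\! t\,\omega(t)\,dt\,,
\end{equation}
so that $\E\{u\}=1$. We write $u_\mu$ when $\omega(t)=(t_0+t)^{-\mu}$, and
put $\varepsilon=t_0/T<1$, $L=\ln(1/\varepsilon)$ and
$\Phi(\sigma)=\E\{e^{-\sigma u}\}$ for $\sigma\geq0$. Define
\begin{equation}
q=\begin{cases}2-\mu,&\mu\leq2,\\ (\mu-2)/(\mu-1),&\mu>2.\end{cases}
\end{equation}
The main theorem of Refs.~\cite{letter,long} can be stated as follows. For
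every real $\mu$ and every $d$, as $\varepsilon\to0$,
\begin{gather}
\label{law}
\Phi(\sigma)\to\left[\sum_{n\geq0}\frac{(2\sigma/d)^n}{n!}
\prod_{k=0}^{n-1}\frac{1}{1+kq}\right]^{-d/2},\\
\label{var}
\Var(u_\mu)\to\frac{2}{d}\,\frac{q}{1+q}\,,\qquad
\Var(u_2)\sim\frac{4}{dL}\,.
\end{gather}
In particular, $u_\mu$ is ergodic, i.e., it tends to $1$ with vanishing
variance, if and only if $\mu=2$. We prove this first. We then derive the two
refinements in Ref.~\cite{letter}: the exact results at finite $\varepsilon$
for a modified inverse-square weight, and the best weight for discrete data.

Two comments relate this statement to earlier work. First, for $q>0$ the sum
in Eq.~(\ref{law}) is the power series of
\begin{equation}
\label{bessel}
\Gamma(1/q)\,z^{(1-1/q)/2}\,I_{1/q-1}(2\sqrt z)\,,\quad z=\frac{2\sigma}{dq}\,.
\end{equation}
This gives Eqs.~(4.18) and (4.19) of Ref.~\cite{long}. (In Eq.~(7) of the
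arXiv version of Ref.~\cite{letter}, the index and the power are misprinted
with the opposite sign.) Second, the tools used below are classical. Our
series is Fredholm's expansion of a determinant \cite{fredholm}, its
iterated-integral form is familiar from the theory of strings \cite{kk}, and
we use R\'enyi's description of exponential order statistics \cite{renyi}.
The simplification comes from writing the coefficients as averages of bounded,
scale-invariant functions. The limit $\varepsilon\to0$ can then be taken
before anything is computed.

Let $Y_t={\bf B}_t^2/(2dDt)$. For a random time $S\in(0,\infty)$ independent
of the trajectory, set $u[S]=\langle Y_S\rangle$, where the brackets average
over random times only. Equation (\ref{u}) is the case in which $S$ has
density $t\,\omega(t)/Z$ on $(0,T)$. Draw $n$ independent copies of $S$, sort
them as $S_1\leq\dots\leq S_n$, and define $a_0=a_1=1$ and
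\begin{equation}
\label{an}
a_n=\left\langle\prod_{k=1}^{n-1}\left(1-\frac{S_k}{S_{k+1}}\right)
\right\rangle .
\end{equation}
These numbers lie in $[0,1]$ and do not change when $S$ is rescaled. We claim
that, whatever the law of $S$, the variable $u=u[S]$ satisfies
\begin{gather}
\label{keyvar}
\Var(u)=\frac2d\,(1-a_2)\,,\\
\label{key}
\Phi(\sigma)=\left[\sum_{n\geq0}\frac{(2\sigma/d)^n}{n!}\,a_n\right]^{-d/2}.
\end{gather}

To prove this, note that $Y_t$ is the mean of $d$ independent copies of
$G_t^2$, where $G$ is a centered Gaussian process with
$\E\{G_sG_t\}=\min(s,t)/\sqrt{st}$. Wick's formula gives
\begin{equation}
\label{cov}
{\rm Cov}(Y_s,Y_t)=\frac2d\,\frac{\min(s,t)}{\max(s,t)}\,,
\end{equation}
and averaging over $s$ and $t$ yields Eq.~(\ref{keyvar}).

For Eq.~(\ref{key}), suppose first that $S$ takes finitely many values. Let
$W$ be the diagonal matrix of their probabilities and $R$ the covariance
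matrix of $G$ at these times. The finite-dimensional Gaussian integral gives
\begin{equation}
\Phi(\sigma)=\det\left(1+\frac{2\sigma}{d}\,WR\right)^{-d/2}.
\end{equation}
The coefficient of $(2\sigma/d)^n$ in this determinant is the sum of the
principal minors of $WR$ of order $n$. Fix $n$ of the times,
$x_1<\dots<x_n$. Subtracting consecutive rows makes the matrix
$\min(x_i,x_j)$ triangular, with diagonal $x_1,x_2-x_1,\dots,x_n-x_{n-1}$.
The corresponding minor of $R$ is therefore $\prod_{k<n}(1-x_k/x_{k+1})$.
The minor of $W$ is $1/n!$ times the probability that $n$ draws of $S$
produce these $n$ times in some order. Draws with a repeated time contribute
zero to Eq.~(\ref{an}). The coefficient is thus $a_n/n!$, as claimed.

For general $S$, use the finitely valued times
$S'=\min(m,\lceil mS\rceil/m)$, which tend to $S$ as $m\to\infty$. The right
side of Eq.~(\ref{key}) converges by dominated convergence, since
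$0\leq a_n\leq1$. The left side converges because Jensen's inequality and
Eq.~(\ref{cov}) give
\begin{equation*}
\E\{(u[S']-u[S])^2\}\leq\frac4d
\left\langle1-\frac{\min(S,S')}{\max(S,S')}\right\rangle\to0\,.
\end{equation*}
This proves Eq.~(\ref{key}). When $S$ has density $t\,\omega(t)/Z$,
Eq.~(\ref{an}) reads, with $x_0=0$,
\begin{equation}
\label{iter}
\frac{a_n}{n!}=\frac{1}{Z^n}\!\!\int\limits_{0<x_1<\dots<x_n<T}\,
\prod_{k=1}^n(x_k-x_{k-1})\,\omega(x_k)\,dx_k\,.
\end{equation}

We now take $\mu\neq2$ and let $\varepsilon\to0$. For $\mu<2$, the density of
$S/T$ is proportional to $x(\varepsilon+x)^{-\mu}$ on $(0,1)$. For $\mu>2$,
that of $S/t_0$ is proportional to $x(1+x)^{-\mu}$ on $(0,1/\varepsilon)$. By
dominated convergence these densities tend in $L^1$ to
\begin{equation}
\label{dens}
\begin{cases}q\,x^{q-1}\ \text{ on }(0,1),&\mu<2,\\
p(p+1)\,x\,(1+x)^{-p-2}\ \text{ on }(0,\infty),&\mu>2,\end{cases}
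\end{equation}
where $p=\mu-2$. Changing a density by $\theta$ in $L^1$ changes $a_n$ by at
most $n\theta$. Hence Eqs.~(\ref{keyvar}) and (\ref{key}) pass to the limit,
and $u_\mu$ converges in distribution to $u[S]$ with $S$ drawn from
Eq.~(\ref{dens}). It remains to show that for these two densities
\begin{equation}
\label{coef}
a_n=\prod_{k=0}^{n-1}\frac{1}{1+kq}\,.
\end{equation}

For $\mu<2$, the variable $\ln(1/S)$ is exponential with rate $q$. Think of
the $n$ copies as independent alarm clocks. The gap $\ln(S_{k+1}/S_k)$ is the
wait for the next alarm when $k$ clocks are left. By lack of memory the gaps
are independent and exponential with rates $kq$. The factors in
Eq.~(\ref{an}) are therefore independent with means $1/(1+kq)$, which is
Eq.~(\ref{coef}).

For $\mu>2$, use Eq.~(\ref{iter}) with $\omega(x)=(1+x)^{-p-2}$, $T=\infty$
and $1/Z=p(p+1)$. Integrate out $x_n,\dots,x_1$ in turn by means of
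\begin{equation}
\int_y^\infty\frac{(x-y)\,dx}{(1+x)^{r+2}}=\frac{(1+y)^{-r}}{r(r+1)}\,,
\end{equation}
with $r=p,2p,\dots,np$. The result is $a_n=\prod_{k=1}^n(p+1)/(kp+1)$. This
is again Eq.~(\ref{coef}), because $q=p/(p+1)$.

Equations (\ref{law}) and (\ref{var}) are now proved for $\mu\neq2$. The
limit law has a positive variance, equal to $(2/d)(2-\mu)/(3-\mu)$ for
$\mu<2$ and to $(2/d)(\mu-2)/(2\mu-3)$ for $\mu>2$. None of these estimators
is ergodic.

The argument also bounds the finite-resolution corrections. For $1<\mu<2$,
the $L^1$ distance between the unnormalized densities is at most
$\varepsilon^{2-\mu}\int_0^\infty[y^{1-\mu}-y(1+y)^{-\mu}]\,dy$, and this
integral is finite. The variance is thus within $O(\varepsilon^{2-\mu})$ of
its limit, as stated in Ref.~\cite{letter}.

The remaining case is $\mu=2$. Choose the time unit so that $t_0=1$ and
$T=1/\varepsilon$. Written out, Eq.~(\ref{keyvar}) is
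\begin{equation}
\label{double}
\Var(u)=\frac{4}{dZ^2}\int_0^T\!dt\,\omega(t)\int_0^t\!ds\,s^2\omega(s)\,.
\end{equation}
For $\omega(s)=(1+s)^{-2}$ we have $1-2/(1+s)\leq s^2\omega(s)\leq1$, so the
inner integral lies between $t-2\ln(1+t)$ and $t$. Since
$\int_0^\infty\omega(t)\ln(1+t)\,dt=1$,
\begin{equation}
\label{squeeze}
\frac{4}{dZ}\left(1-\frac2Z\right)\leq\Var(u_2)\leq\frac{4}{dZ}\,.
\end{equation}
Here $Z=L+O(1)$, so $\Var(u_2)\sim4/(dL)$. It follows that $u_2\to1$ in mean
square and $\Phi(\sigma)\to e^{-\sigma}$, which is Eq.~(\ref{law}) with
$q=0$. The proof of the main theorem is complete.

Two other meanings of ergodicity mentioned in Ref.~\cite{letter} follow from
the variance. The first is convergence along an individual trajectory. Keep
$t_0=1$. The variances of $u_2$ at $T=e^{k^2}$ are summable over $k$, so
$u_2\to1$ almost surely along this sequence. Both $Z$ and $Zu_2$ increase
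with $T$, and the ratio of successive values of $Z$ tends to $1$. Hence
$u_2\to1$ almost surely as $T\to\infty$.

The second is convergence of the most probable value $u^*$, and only here do
we quote specialized results. For finitely valued $S$, $u[S]$ is a sum of
independent gamma variables. It is thus self-decomposable and nonnegative,
and all such laws are unimodal \cite{wolfe}. Weak limits of unimodal laws are
unimodal \cite{gk}, so every $u[S]$ is unimodal. A mode of a unimodal law
lies within $\sqrt3$ standard deviations of the mean \cite{jr}. Therefore
$|u^*-1|\leq\sqrt{3\Var(u)}$. This tends to zero for $u_2$ as
$\varepsilon\to0$, and for the limit laws as $\mu\to2$.

The first refinement in Ref.~\cite{letter} concerns the weight equal to
$2\xi>0$ for $t<1$ and to $t^{-2}$ for $1\leq t\leq T$, still with $t_0=1$.
Now $Z=\xi+L$. The inner integral in Eq.~(\ref{double}) equals $2\xi t^3/3$
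for $t<1$ and $2\xi/3+t-1$ for $t\geq1$. With $\eta=1-\varepsilon$ we get
\begin{equation}
\label{varxi}
\Var(u)=\frac{4}{3d}\,\frac{\xi^2+2\eta\xi+3(L-\eta)}{(\xi+L)^2}\,.
\end{equation}
The last fraction is the quadratic $1-2(L-\eta)/Z+K/Z^2$ in $1/Z$, where
$K=L(L-\eta)+M$ and $M=(3-\eta)L-3\eta$. The bound $L\geq\eta+\eta^2/2$ shows
that $M$ and $K$ are positive. The minimum is attained at $Z=K/(L-\eta)$,
that is,
\begin{equation}
\xi_{\rm opt}=\frac{M}{L-\eta}\,,\quad
\Var_{\rm opt}=\frac{4}{3d}\,\frac{3L-3\eta-\eta^2}{K}\sim\frac{4}{dL}\,.
\end{equation}

The exact transform for this weight also follows from our series. Put
$\kappa=2\sigma/(dZ)$. Let $h(y)$ be the sum over $n\geq0$ of $\kappa^n$
times the integral in Eq.~(\ref{iter}), with $x_0$ and the lower limit both
set to $y$. Then $1\leq h(y)\leq h(0)=\Phi^{-2/d}$, and separating the
integration over $x_1$ gives
\begin{equation}
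h(y)=1+\kappa\int_y^T(x-y)\,\omega(x)\,h(x)\,dx\,.
\end{equation}
Thus $h$ is continuously differentiable, $h''=\kappa\omega h$ for $y\neq1$,
$h(T)=1$ and $h'(T)=0$. We finish as in Ref.~\cite{long}. With
$\delta=\sqrt{1+4\kappa}$, the solution on $[1,T]$ is
\begin{equation*}
h(y)=\frac{\delta+1}{2\delta}(\varepsilon y)^{(1-\delta)/2}
+\frac{\delta-1}{2\delta}(\varepsilon y)^{(1+\delta)/2}.
\end{equation*}
On $[0,1]$ the coefficient is the constant $b^2=2\xi\kappa$, so
$h(0)=h(1)\cosh b-h'(1)\sinh(b)/b$. Consequently
\begin{gather}
\label{phixi}
\Phi(\sigma)=\left[\frac{\phi_++\phi_-\,\varepsilon^\delta}
{2\delta\,\varepsilon^{(\delta-1)/2}}\right]^{-d/2},\\
\phi_\pm=(\delta\pm1)\cosh b\pm2\kappa\,\frac{\sinh b}{b}\,.\nonumber
\end{gather}
Equations (\ref{varxi})--(\ref{phixi}) reproduce Eqs.~(13)--(17) of
Ref.~\cite{letter}.

The second refinement concerns a trajectory observed at times
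$\tau_1<\dots<\tau_N$, with $\tau_1>\tau_0=0$. Put
$X_j={\bf B}_{\tau_j}^2/(2dD)$ and consider
$\tilde u=\sum_j\omega_jX_j/\sum_j\omega_j\tau_j$, for arbitrary real weights
with a nonzero denominator. By Eq.~(\ref{cov}),
${\rm Cov}(X_j,X_k)=(2/d)\min(\tau_j,\tau_k)^2$. The increments $X_k-X_{k-1}$
are therefore uncorrelated, with variances $(2/d)(\tau_k^2-\tau_{k-1}^2)$.
Introduce the tail sums $\Omega_k=\sum_{j\geq k}\omega_j$, which
Ref.~\cite{long} uses to solve a Lagrange system. Summation by parts and the
Cauchy-Schwarz inequality give directly
\begin{equation}
\label{cs}
\Var(\tilde u)=\frac2d\,
\frac{\sum_k\Omega_k^2(\tau_k^2-\tau_{k-1}^2)}
{\left[\sum_k\Omega_k(\tau_k-\tau_{k-1})\right]^2}\geq\frac{2}{dH}\,,
\end{equation}
where $H=\sum_k(\tau_k-\tau_{k-1})/(\tau_k+\tau_{k-1})$. Equality holds
exactly when $\Omega_k\propto1/(\tau_k+\tau_{k-1})$. For equally spaced times
$\tau_j=j\Delta$, the optimal weight is thus, up to a common factor,
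\begin{equation}
\label{opt}
\omega_j=\frac{2}{4j^2-1}\quad(j<N)\,,\qquad\omega_N=\frac{1}{2N-1}\,,
\end{equation}
and the least variance is
\begin{equation}
\Var(\tilde u)=\frac2d\left(\sum_{k=1}^N\frac{1}{2k-1}\right)^{-1}
\sim\frac{4}{d\ln N}\,.
\end{equation}
The separate value of $\omega_N$ agrees with Ref.~\cite{long}. It is missing
from Ref.~\cite{letter}, whose Eq.~(24) gives $3/d$ at $N=1$ instead of
$2/d$. Using $2/(4j^2-1)$ also at $j=N$ lowers each $\Omega_k$ by $1/(2N+1)$.
In units $\Delta=1$, this changes both sums in Eq.~(\ref{cs}) by $O(1)$, so
the asymptotic conclusion of Ref.~\cite{letter} is unaffected.

In summary, the limit laws, their variances and the special role of $\mu=2$
all follow from the ratios in Eq.~(\ref{an}). We have not repeated the tail
expansions and numerical inversions of Refs.~\cite{letter,long}, which start
from the transforms proved here. The origin of the dichotomy is visible in
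Eq.~(\ref{keyvar}): a fit with a nonnegative weight is ergodic precisely when
the ratio of the smaller to the larger of two times drawn from it tends to
zero in probability. For $\mu<2$ both times are of order $T$, and for $\mu>2$
both are of order $t_0$. Only for $\mu=2$ are they spread over all the scales
in between. There are about $L$ such scales, which accounts for the slow,
logarithmic decay of the variance.

\end{document}
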